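# The price of stability in subset learning of linear recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network that learns by changing a few weights can fit its data and destabilize its own dynamics. Schlisselberg and Darshan showed that a linear recurrent network with $d$ outputs can match a teacher with one learnable weight per label, packed into $d$ rows. We ask whether the matching student can be stable. For wide random networks of gain $g<1$, we show that these allocations force unstable modes, at least about $dg^2/(1-g^2)$ of them when $d$ is large. We then find the exact cost of removing these modes. On sequences of length $T$, the best allocation in $d$ rows needs $(\kappa+o(1))T$ extra weights, where $\kappa$ is the value of an explicit extremal problem on the zeros of a Gaussian power series. This random variable is unbounded, so no fixed number of weights per label suffices with probability tending to one. With $d+1$ rows, $1+o(1)$ weights per label suffice.

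## 1 Introduction

A neural circuit keeps running after a trial ends. If learning pushes an eigenvalue of its connectivity outside the unit circle, the circuit may answer every training example correctly and still diverge on a longer input. This is a particular concern when few synapses are plastic, since each of them must then change by a large amount.

Schlisselberg and Darshan [1] introduced the *match probability* to compare allocations of learnable weights. It is the probability that some setting of those weights reproduces a teacher's labels. For linear recurrent neural networks (RNNs), they proved that allocations filling the least possible number of rows have match probability one [1, Theorem 3.5]. They scale the frozen weights to keep the activity from exploding, but leave the learned weights unrestricted.

This raises three questions. Is the student produced by such an allocation stable? If not, how many more weights does it need? And where should they go?

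### 1.1 Our contribution

We answer these questions for wide random networks trained on a spanning set of sequences.

- We define the *stable match probability* (Definition 2.1). The maximal allocations of [1] acquire an unstable eigenvalue for each zero of an explicit random analytic function in the disc of radius $g$ (Theorem 3.2).
- We determine the limiting stable match probability of the best allocation in $d$ rows as a function of its size (Theorems 3.3 and 3.4). The necessary condition holds for every such allocation, and a construction attains it.
- With one output, we determine the limit for every single-row allocation. It depends only on the size and on whether the self-connection is learnable. This one weight can be worth a constant multiple of $T$ others (Corollary 3.5).
- One additional row removes the obstruction. The student then has no outlying eigenvalues and is exponentially accurate on sequences of every length (Theorem 3.6).

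### 1.2 Related work

**Subset learning.** The setting is that of [1], whose argument for widespread allocations draws on Subag's theorem on real roots of random polynomial systems [2]. Both works concern the existence of a solution and place no condition on a spectrum.

**Outliers of random networks.** Rajan and Abbott [3] observed outliers caused by large low-rank perturbations. Tao [4] described them by the zeros of a Gaussian series, and we use his reduction to a small determinant. His perturbations are independent of the random matrix, whereas ours are fitted to it. The stability of particular trained feedback solutions is studied in [5, 6]. The zeros of Gaussian series and of their matrix versions were analyzed, for complex coefficients, by Peres and Virág [7] and Krishnapur [8].

**Stable model matching.** It is classical in control theory that unstable transmission zeros obstruct exact stable model matching [9], and that generic non-square systems have no such zeros [10]. These two facts are the qualitative mechanism behind our results. Byrnes and Lindquist [11] showed that minimal realizations of finitely many Markov parameters can be unstable even when the data come from a stable system. Over a finite horizon the obstruction can be overcome at a cost. To our knowledge, that cost, measured in learnable weights, had not been determined.

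## 2 Settings and definitions

Following [1], the network has an encoder $B\in\mathbb R^{n\times b}$, recurrent weights $W\in\mathbb R^{n\times n}$ and a decoder $D\in\mathbb R^{d\times n}$. Its output on $x_1,\dots,x_T$ is $D\sum_{t}W^{T-t+1}Bx_t$.

An *allocation* $\mathcal A$ is a set of $r$ entries of $W$, chosen before any weights are drawn. These entries are learnable and all other weights are frozen. A row is *plastic* if it contains a learnable entry.

**Definition 2.1.** The *stable match probability* $SMP(\mathcal A)$ is the probability that the learnable entries can be set so that the student reproduces the teacher's labels and $W$ has spectral radius less than one.

**Assumptions.** The frozen entries of $W$ are independent $\mathcal N(0,g^2/n)$, with $0<g<1$. The entries of $B$ and $D$ are independent $\mathcal N(0,1/n)$ and $\mathcal N(0,1)$; these two scales play no role. The teacher $(W^*,B^*,D^*)$ is an independent network with the same law. We fix $b,d,g$ and let $n\to\infty$ with

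$$T/\log n\to\infty,\qquad T/n\to0 .$$

Statements about an allocation refer to a sequence of allocations indexed by $n$. There are $m=Tb$ linearly independent samples, hence $dm$ scalar labels. Matching therefore means $DW^tB=D^*W^{*t}B^*$ for $1\le t\le T$.

Let $\mathbb D_\rho$ be the open disc of radius $\rho$, and $\mathbb D=\mathbb D_1$. A *Gaussian series* is a matrix power series $\sum_{t\ge0}\Gamma_tw^t$ whose coefficients have independent real $\mathcal N(0,1)$ entries. A positive measure $\nu$ on $\mathbb D$ has total mass $\|\nu\|$ and Green potential

$$G\nu(w)=\int\log\left|\frac{1-\bar aw}{w-a}\right|d\nu(a).$$

**Definition 2.2.** Let $\Gamma$ be a $d\times d$ Gaussian series and $\mathcal Z$ the finite set of zeros of $\det\Gamma$ in $\mathbb D_g$. The *price of stability* is

$$\kappa=\inf\Big\{\|\nu\|:\ \nu\text{ is carried by }\{|a|=g\},\ \ G\nu(\zeta)\ge\log\tfrac1{|\zeta|}\ \text{ for all }\zeta\in\mathcal Z\Big\}.$$

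Let $\kappa^\circ\ge\kappa$ be the same infimum under the additional constraint $\int a\,d\nu(a)=0$.

**Notation.** Let the plastic rows be $1,\dots,k$ and put $E=[e_1,\dots,e_k]$. Write $W=g(A+E\Theta)$ and $W^*=gA^*$. Here $A$ has independent $\mathcal N(0,1/n)$ entries, and $\Theta\in\mathbb R^{k\times n}$ is free on $\mathcal A$ and zero elsewhere. With $R=(I-wA)^{-1}$, define

$$U=DRE,\qquad H=\sum_{t\ge1}(D^*A^{*t}B^*-DA^tB)\,w^{t-1},$$

$$\Delta=I-w\Theta RE,\qquad N=\Theta RB .$$

The functions $U$ and $H$ do not depend on learning. The rows $\Delta_i$ and $N_i$ depend only on row $i$ of $\Theta$.

### 2.1 Warm up: One input and one output

This subsection is heuristic. Take $b=d=k=1$. As Lemma 3.1 shows, matching means $UN-H\Delta=O(w^T)$, and each zero $w$ of $\Delta$ gives an eigenvalue $g/w$. At a zero $\zeta$ of $U$, matching forces

$$|\Delta(\zeta)|\lesssim\|\Theta\|\,|\zeta|^T .$$

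One way to achieve this is for $\Delta$ to vanish near $\zeta$. If $|\zeta|<g$, the student is then unstable.

A stable student must instead make $\Delta(\zeta)$ small by placing many zeros outside $\mathbb D_g$. A zero at $a$ contributes the factor $|\zeta-a|/|1-\bar a\zeta|$, and each extra weight should allow one zero to be placed. Minimizing the number of zeros gives Definition 2.2. If the self-connection is frozen, learning cannot change the trace of $W$, which gives the constraint in $\kappa^\circ$.

## 3 Linear RNN model

The Woodbury and Sylvester identities give

$$D\big(I-w(A+E\Theta)\big)^{-1}B=DRB+wU\Delta^{-1}N,\qquad \det\big(I-w(A+E\Theta)\big)=\det(I-wA)\det\Delta .$$

This proves the following reformulation.

**Lemma 3.1.** *The student matches if and only if $U\Delta^{-1}N\equiv H \pmod{w^T}$. If $gA$ is stable, the student is stable if and only if $\det\Delta$ has no zero in $\overline{\mathbb D}_g$.*

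The matrix $gA$ is stable with probability tending to one. Fewer than $d$ rows almost surely cannot match, since the columns of $H(0)$ would have to lie in the range of $U(0)$. For $k=d$, matching reads

$$N\equiv\Delta F\pmod{w^T},\qquad F=U^{-1}H, \tag{3.1}$$

which is a system of $Tb$ linear equations for each row of $\Theta$.

By transposition, all results below also hold for columns, with $b$ and $d$ exchanged. The proofs are in Appendix B.

### 3.1 Learning $d$ rows with one weight per label

With $Tb$ weights in each of $d$ rows, the match probability is one [1]. The next theorem describes the resulting students.

**Theorem 3.2.** *Let $\mathcal A$ lie in $d$ rows, with $r\le dm+o(T)$. For every $j\ge0$,*

$$\limsup_{n\to\infty}\Pr[\text{some matching student has at most $j$ eigenvalues of modulus}>1]\le\Pr[\,|\mathcal Z|\le j\,].$$

*Moreover, $|\mathcal Z|/d\to g^2/(1-g^2)$ in probability as $d\to\infty$.*

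For $g=0.9$ and large $d$, this is more than four unstable modes per output.

### 3.2 Learning $d$ rows with extra weights

The next two theorems are our main result.

**Theorem 3.3 (necessary condition).** *Let $\sigma\ge0$. Every allocation in $d$ rows with $r\le dm+(\sigma+o(1))T$ satisfies*

$$\limsup_{n\to\infty} SMP(\mathcal A)\le\Pr[\kappa\le\sigma].$$

*If no diagonal entry is learnable, the same holds with $\kappa^\circ$ in place of $\kappa$.*

**Theorem 3.4 (sufficient condition).** *Let $\sigma,\delta>0$. Suppose row $1$ has at least $(b+\sigma)T$ learnable weights. Suppose rows $2,\dots,d$ each have at least $(b+\delta)T$, in columns not used by row $1$. Then*

$$\liminf_{n\to\infty} SMP(\mathcal A)\ge\Pr[\kappa^\circ<\sigma].$$

*If $W_{11}$ is learnable, the same holds with $\kappa$ in place of $\kappa^\circ$.*

The difficulty in Theorem 3.3 is that the set of stable students is not convex and their weights may be exponentially large. Also, $\det\Delta$ couples all the rows. We show that, however they are distributed, $\sigma T$ extra weights can shrink $\det\Delta$ no more than a Blaschke product of degree $\sigma T$ can (Proposition B.2).

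**Corollary 3.5.** *For all but countably many $\sigma>0$,*

$$\lim_{n\to\infty}\ \max\big\{SMP(\mathcal A):\ \mathcal A\text{ lies in $d$ rows},\ r\le dm+\sigma T\big\}=\Pr[\kappa\le\sigma]<1 .$$

*For $d=1$, again outside a countable set of $\sigma$, every single-row allocation with $r=m+(\sigma+o(1))T$ has limit $\Pr[\kappa\le\sigma]$ if it contains the self-connection, and $\Pr[\kappa^\circ\le\sigma]$ if it does not. Both limits equal $1-(\tfrac2\pi+o(1))g^\sigma$ as $\sigma\to\infty$.*

For example, if $g=1/2$ and $\mathcal Z=\{1/4\}$, then $\kappa\approx1.11$ and $\kappa^\circ\approx1.67$ (Appendix B.5). Here the self-connection replaces more than $T/2$ other weights.

### 3.3 Learning $d+1$ rows

**Theorem 3.6.** *Let $\delta>0$ and $g<g'<1$. Suppose $d$ rows each have at least $(b+\delta)T$ learnable weights, and another row has at least $\delta T$. With probability tending to one, there is a matching student with spectral radius at most $g'$ and*

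$$\sum_{t\ge1}\|DW^tB-D^*W^{*t}B^*\|\le (g')^T .$$

*In particular, $SMP(\mathcal A)\to1$.*

Letting $\delta\to0$ slowly gives allocations with $r=(1+o(1))dm$ and $SMP(\mathcal A)\to1$. By Corollary 3.5, no allocation of size $O(dm)$ in $d$ rows achieves this.

## 4 Discussion

Allocations in $d$ rows and in $d+1$ rows can both have match probability one, yet stability separates them. In $d$ rows, the student must compensate for the zeros of the frozen pathway from the plastic neurons to the output. With one more row it can remove those zeros. This gives a rigorous reason, in line with the recommendation of [1], to spread learning beyond the smallest sufficient set of neurons.

The results have limits. They assume linear dynamics, Gaussian weights, fixed $b$ and $d$, and a spanning set of samples. They cover $\log n\ll T\ll n$, but not the scaling $T=n/2$ simulated in [1]. Like the match probability itself, they concern the existence of a student and not its discovery by a learning rule. We do not know the price of stability for allocations with one weight per row.

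# Appendix

## A Complex Analysis Preliminaries: Potentials and Gaussian Series

### A.1 Tame functions and their profiles

We usually suppress the index $n$. All holomorphic functions below have real Taylor coefficients.

A sequence of vectors is *tame* if its norm is at most $e^{o(T)}$. Powers of $n$ are tame. A sequence of functions is *tame* if, for each $\rho<1$, it is eventually holomorphic near $\overline{\mathbb D}_\rho$ and bounded there by $e^{o(T)}$. By Cauchy's estimate, the first $O(T)$ coefficients of a tame function are tame.

Let $Q$ be a Blaschke product of degree $O(T)$ with zeros in a fixed compact subset of $\mathbb D$. Then $|Q(w)|\ge e^{-C(1-|w|)T}$ for $|w|$ near $1$. The maximum principle gives

$$h\text{ tame and divisible by }Q\quad\Longrightarrow\quad h/Q\text{ tame}. \tag{A.1}$$

We use four classical facts.

**Compactness** [12, Theorem 4.1.9]. Let $f$ be tame and $s_n=-\frac1T\log|f|$. A subsequence of $s_n$ tends either locally uniformly to $s\equiv\infty$, or in $L^1_{\rm loc}$ to a superharmonic $s\ge0$. We call $s$ the *profile* of $f$. On compact sets, $\liminf\min(s_n-\phi)\ge\min(s-\phi)$ for continuous $\phi$. If $s\not\equiv\infty$, then on open sets free of zeros of $f$ the functions $s_n$ are harmonic and converge locally uniformly with their derivatives.

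**Riesz decomposition** [13, Chapter 4]. If $s\not\equiv\infty$, then $s=G\nu+h$. Here $h\ge0$ is harmonic and $\nu$ is the vague limit of $\frac1T\sum_{f(a)=0}\delta_a$. Put $\operatorname{mass}(s)=\|\nu\|$ if $h=0$, and $\operatorname{mass}(s)=\infty$ in all other cases.

**Balayage** [13, Chapter 5]. Let $s\ge0$ be superharmonic on $\mathbb D$ and harmonic on $\mathbb D_\rho$. There is a measure $\nu$ on $\{|a|=\rho\}$ with $G\nu\le s$ and equality on $\mathbb D_\rho$. Its mass is $s(0)/\log(1/\rho)$.

**Bézout identity** [14, Theorem 15.15]. If a holomorphic column $c$ vanishes nowhere in $\mathbb D$, then $yc=1$ for some holomorphic row $y$. Symmetrizing makes its coefficients real.

A *test measure* $\mu$ is a conjugation-invariant measure on $\mathbb D$ consisting of finitely many atoms with rational positions and masses. Set

$$Q_\mu=\prod_a\Big(\frac{w-a}{1-\bar aw}\Big)^{\lfloor T\mu(\{a\})\rfloor},$$

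and let $\Lambda_\mu h$ be the sum of the principal parts of $h/Q_\mu$ at the zeros of $Q_\mu$. These sums form a real space $\mathcal P_\mu$ of dimension $\deg Q_\mu$, which we norm by $L^2$ of the unit circle. If $\mathbb D_\rho$ contains the atoms, Cauchy's formula gives

$$\|\Lambda_\mu h\|\le\frac1{1-\rho}\max_{|w|=\rho}|h/Q_\mu| . \tag{A.2}$$

Letting $\rho\to1$ shows that $\Lambda_\mu h$ is tame whenever $h$ is.

**Lemma A.1.** *Let $f$ be tame with profile $s$, and let $\lambda\ge0$.*

1. *If $\operatorname{mass}(s)>\lambda$, there are a test measure $\mu$ with $\|\mu\|>\lambda$ and an $\epsilon>0$ such that $\|\Lambda_\mu f\|\le e^{-\epsilon T}$ for large $n$.*
2. *If $\operatorname{mass}(s)<\lambda$, then for all $\epsilon'>0$ and $\rho_0<1$ there is $\rho_1<1$ with the following property. For every large $n$ there is $\rho\in[\rho_0,\rho_1]$ such that $f$ has at most $\lambda T$ zeros in $\mathbb D_\rho$ and $|f|\ge e^{-\epsilon'T}$ on its boundary.*

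**Proof.** (1) There is a compactly supported, conjugation-invariant $\nu'$ with $\|\nu'\|>\lambda$ and $G\nu'\le s$. If $s=G\nu$, restrict $\nu$ to a large disc. Otherwise $s$ dominates a positive harmonic function, and we take its balayage onto a circle of radius close to $1$.

Fix a circle enclosing the support of $\nu'$. A test measure close to $(1-\delta)\nu'$, with $\delta$ small, has $\|\mu\|>\lambda$ and $G\mu\le s-3\epsilon$ on that circle for some $\epsilon>0$. Hence $|f/Q_\mu|\le e^{-2\epsilon T}$ there for large $n$, and (A.2) applies.

(2) Here $s=G\nu$. Let $I=[1-2\tau,1-\tau]$. On a circle of radius $\rho\in I$,

$$\log\Big|\frac{1-\bar aw}{w-a}\Big|\le\log\frac{1-\rho|a|}{\big|\rho-|a|\big|}\le\log\Big(1+\frac{4\tau}{\big|\rho-|a|\big|}\Big).$$

Let $k_\tau(a)$ be the average of the right side over $\rho\in I$. It is continuous, bounded by an absolute constant, and tends to $0$ pointwise as $\tau\to0$. Fix $\tau$ with $1-2\tau>\rho_0$ and $\int k_\tau\,d\nu<\epsilon'/3$, and put $\rho_1=1-\tau$.

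Choose $\rho_2\in(\rho_1,1)$ such that $\nu$ does not charge $\{|a|=\rho_2\}$ and $G(\nu|_{|a|>\rho_2})<\epsilon'/3$ on $\overline{\mathbb D}_{\rho_1}$. Let $Q$ be the Blaschke product of the zeros of $f$ in $\mathbb D_{\rho_2}$. Eventually $\deg Q\le\lambda T$. The harmonic functions $-\frac1T\log|f/Q|$ converge to $G(\nu|_{|a|>\rho_2})$ uniformly on $\overline{\mathbb D}_{\rho_1}$. By averaging, for large $n$ some $\rho\in I$ has $-\frac1T\log|Q|\le\epsilon'/2$ on $|w|=\rho$. Add the two bounds. ∎

**Lemma A.2.** *Fix a test measure $\mu$, numbers $\epsilon>3\epsilon'>0$ and $\rho_1<1$. Let $f$ be tame. Suppose $\rho\in[\frac12,\rho_1]$ is such that $\mathbb D_\rho$ contains the atoms of $\mu$ and at most $\ell$ zeros of $f$, and $|f|,|Q_\mu|\ge e^{-\epsilon'T}$ on its boundary. Let $\phi$ be a polynomial of degree $M'$, with $M'/T\to\infty$, whose coefficients are jointly Gaussian with covariance at least $e^{-o(T)}I$. Then for large $n$ and every $y\in\mathcal P_\mu$,*

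$$\Pr\big[\|\Lambda_\mu(w^2f\phi)-y\|\le e^{-\epsilon T+o(T)}\big]\le\exp\big(-(\epsilon-3\epsilon')\,T\,(\deg Q_\mu-\ell-2)\big).$$

**Proof.** Drop the subscript $\mu$. The $p\in\mathcal P$ for which $\psi=Qp/(w^2f)$ is holomorphic on $\overline{\mathbb D}_\rho$ form a subspace of codimension at most $\ell+2$. For such $p$, put $\chi=Q\,\Lambda\psi$.

The function $Qp$ lies in the Hardy space $H^2$ and has norm $\|p\|$. So (A.2) gives $\|\chi\|_{H^2}\le Ce^{2\epsilon'T}\|p\|$. Since $Q$ divides $\chi-\psi$, we have $\Lambda(w^2f\chi)=p$. Truncating $\chi$ at degree $M'$ changes this image by at most $e^{O(T)}\rho_1^{M'}\|p\|\le\|p\|/2$.

Thus $\phi\mapsto\Lambda(w^2f\phi)$ has at least $\deg Q-\ell-2$ singular values above $e^{-2\epsilon'T}/(2C)$. Bounding the Gaussian density in the corresponding directions proves the claim. ∎

### A.2 Gaussian series

**Lemma A.3.** *Let $\Gamma$ and $\Gamma'$ be independent Gaussian series of sizes $d\times d$ and $d\times b$. Almost surely:*

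1. *A $d\times(d+1)$ Gaussian series has rank $d$ at every point of $\mathbb D$.*
2. *The zeros of $\det\Gamma$ are simple, nonzero and off the circle $|w|=g$. At each of them, $\operatorname{adj}(\Gamma)\,\Gamma'\ne0$.*
3. *If $(x-wx')\Gamma^{-1}\Gamma'=0$ for real constant rows $x,x'$, then $x=x'=0$.*

**Proof.** (1) Use induction on $d$, the case $d=0$ being trivial. Write the series as $[\Gamma,h]$. Since $\det\Gamma(0)\neq0$, the determinant has countably many zeros. At each of them $\Gamma$ has rank $d-1$ by induction, and the independent vector $h$ almost surely avoids its range.

(2) By Cramer's rule, $\operatorname{adj}(\Gamma)h$ lists the other maximal minors of $[\Gamma,h]$. So the last claim follows from (1).

Write $\det\Gamma=(a-\phi)c_1$. Here $a$ is the constant coefficient of the $(1,1)$ entry, $c_1$ is its cofactor, and $\phi$ is meromorphic and independent of $a$. At each zero of $c_1$, some cofactor of the first row is nonzero by (1), so almost surely $\det\Gamma\ne0$ there. A multiple zero elsewhere requires $a$ to be one of the countably many critical values of $\phi$.

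Finally, $\phi$ is real on the whole circle $|w|=g$ for at most one value of the linear coefficient of the $(1,1)$ entry. Otherwise it takes finitely many real values on that circle, and $a$ avoids them.

(3) The first $2d$ coefficients of $\Gamma^{-1}\Gamma'$ have a joint density. The condition that they force $x=x'=0$ is Zariski open, and it holds when the first column is $\sum_ie_iw^{2i-2}$. ∎

**Lemma A.4.** *As $d\to\infty$, $|\mathcal Z|/d\to g^2/(1-g^2)$ in probability.*

**Proof.** For fixed $w$, the matrix $X=\sqrt{1-|w|^2}\,\Gamma(w)$ has independent centered Gaussian entries with $\mathbb E|X_{ij}|^2=1$. Write $|\det X|^2=\prod_{j=1}^dY_j$, where $Y_j$ is the squared distance of a row from the span of the $d-j$ earlier rows. Given those rows, $Y_j=\sum_i\lambda_i\xi_i^2$ with independent standard normal $\xi_i$, $0\le\lambda_i\le1$ and $\sum\lambda_i=j$.

The convex function $\varphi(y)=|y-1|+y-1-\log y$ dominates $|\log y|$. By convexity in $(\lambda_i)$, we have $\mathbb E\varphi(Y_j/j)\le\mathbb E\varphi(\chi_j^2/j)$, which is finite and tends to $0$. Hence $\frac1d\log(|\det X|^2/d!)\to0$ in $L^1$, uniformly in $w$. Jensen's formula gives

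$$\frac1d\sum_{|\zeta|<\rho}\log\frac\rho{|\zeta|}\longrightarrow-\frac12\log(1-\rho^2)\quad\text{in }L^1,$$

where $\zeta$ runs over the zeros of $\det\Gamma$. Both sides are convex in $\log\rho$, so their left derivatives at $\rho=g$ converge in probability. ∎

## B Linear RNN

### B.1 The frozen network

Let $k\in\{d,d+1\}$. Choose $M$ with $M/T\to\infty$ and $M^3=o(nT^2)$. Let $K$ be the matrix with column blocks $A^t[E,B]$ for $0\le t<M$.

**Lemma B.1.**

- **(F1)** *For each $\rho<1$, $\sup_t\rho^t\|A^t\|$ is bounded in probability.*
- **(F2)** *With probability tending to one, the least singular value of $K$ is at least $e^{-o(T)}$. The Gram matrix of any fixed number of its first columns tends to $I$.*
- **(F3)** *$(U,H)$ converges in law, locally uniformly in $\mathbb D$, to $(U_\infty,H_\infty)$. Here $U_\infty$ and $H_\infty/\sqrt2$ are independent Gaussian series.*

**Proof.** Bai and Yin [15] proved that $\limsup\|A^j\|\le j+1$ for each fixed $j$. Taking $j$ with $(j+2)\rho^j<1$ gives (F1).

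For (F2), let $q_1,\dots,q_{k+b}$ be an orthonormal basis for the span of $[E,B]$. Let $q_{k+b+i}$ be the normalized component of $Aq_i$ orthogonal to the preceding vectors. The first $(k+b)M$ of these vectors span the columns of $K$. Each $q_i$ is determined by $B,Aq_1,\dots,Aq_{i-1}$ and is orthogonal to $q_1,\dots,q_{i-1}$. So the $Aq_i$ are independent $\mathcal N(0,I/n)$ vectors, independent of $B$.

By the standard bounds for Gaussian matrices, the singular values of $[E,B,Aq_1,\dots,Aq_{(k+b)M}]$ lie within $\eta=C\sqrt{M/n}$ of $1$ with probability tending to one. For $v$ in the span of $K$, the norm $\|Av+[E,B]x\|$ is then within a factor $1\pm\eta$ of $(\|v\|^2+\|x\|^2)^{1/2}$. Iterating, the singular values of the first $j$ blocks of $K$ lie between $(1-\eta)^j$ and $(1+\eta)^j$. Since $M\eta=o(T)$, (F2) follows.

Given $A$ and $B$, the rows of $DK$ are independent Gaussian vectors with covariance $K^\top K$. The same holds for the teacher. This gives convergence of the coefficients in (F3), and (F1) controls the tails. ∎

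We make two reductions.

First, the law of $(A,B,D)$ is invariant under orthogonal changes of basis that fix $E$, and these do not alter $U$ or $H$. We may therefore replace the coordinate vectors $e_j$, $j>k$, by an independent Haar-distributed orthonormal basis $v_j$ of $E^\perp$. For a set $S$ of such indices, $V_S$ denotes the matrix with rows $v_j$, $j\in S$.

Second, it suffices to prove each theorem along a subsequence of an arbitrary subsequence. By Skorokhod's theorem, applied to the countably many tight quantities in Lemma B.1, we may assume that its bounds and limits hold almost surely. Fix such a realization for which Lemma A.3 also holds. When $k=d$, take $\Gamma=U_\infty$ in Definition 2.2.

From now on only the $v_j$ are random. We prove statements that hold almost surely for all large $n$, and the theorems follow by Fatou's lemma.

We also need the law of a $p\times q$ corner $\Xi$ of a Haar orthogonal matrix of order $n'=n-k$, where $p=O(T)$ and $q=O(M)$. With $n''=n'-p-q-1$, its density on $\|\Xi\|<1$ is $C_0\det(I-\Xi\Xi^\top)^{n''/2}$ [16, Chapter 7]. The normalizing constant, a product of ratios of gamma functions, satisfies $C_0\le(n'/2\pi)^{pq/2}$. Since $\det(I-\Xi\Xi^\top)\le e^{-\operatorname{tr}\Xi\Xi^\top}$ and $(n'/n'')^{pq/2}=e^{O(TM^2/n)}$,

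$$\text{law of }\Xi\ \le\ e^{o(T^2)}\cdot\text{law of a matrix with independent }\mathcal N(0,1/n'')\text{ entries}. \tag{B.1}$$

Orthonormalizing a Gaussian matrix also shows that $\|\Xi\|\le\frac12$ except with probability exponentially small in $n$.

### B.2 Learning $d$ rows: necessary conditions

**Proposition B.2.** *Let $k=d$ and $r\le(db+\sigma+o(1))T$. Almost surely, the following holds. Given matching students along any subsequence, there are a further subsequence and scalars $\alpha_n\ne0$ such that:*

1. *$\alpha_n\det\Delta$ is tame and has a profile of mass at most $\sigma$.*
2. *For each $\zeta\in\mathcal Z$ there are $\zeta_n\to\zeta$ with $|\alpha_n\det\Delta(\zeta_n)|\le e^{o(T)}|\zeta|^T$.*

**Proof.** Let $S$ be the set of columns $j>d$ used by the allocation. Write $\Theta=\Theta_1E^\top+\Theta_2V_S$.

*Step 1: normalization.* There is a constant $C$ such that, for large $n$, every matching student satisfies

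$$\|y\|+\|y\Theta_1\|\le C\|y\Theta_2\|\qquad\text{for all rows }y.$$

Otherwise, along a subsequence, $(y,y\Theta_1)\to(x,x')\ne0$ and $y\Theta_2\to0$. By (F2), $yN\to0$ and $y\Delta\to x-wx'$ coefficientwise. Then (3.1) gives $(x-wx')U_\infty^{-1}H_\infty=0$, contradicting Lemma A.3(3).

Put $X_0=(\Theta_2\Theta_2^\top)^{-1/2}$, $X_1=X_0\Theta_1$, $X_2=X_0\Theta_2$ and $\alpha_n=\det X_0$. Then $X_0$ and $X_1$ are bounded and $X_2$ has orthonormal rows. The functions

$$\tilde\Delta=X_0-w(X_1E^\top+X_2V_S)RE,\qquad\tilde N=(X_1E^\top+X_2V_S)RB \tag{B.2}$$

equal $X_0\Delta$ and $X_0N$, and are locally bounded. Matching gives

$$\Psi:=(\det U)\tilde N-\tilde\Delta\operatorname{adj}(U)H\equiv0\pmod{w^T}. \tag{B.3}$$

*Step 2: proof of (2).* By (A.1), $\Psi/w^T$ is tame. Evaluate it at zeros $\zeta_n\to\zeta$ of $\det U$. By Lemma A.3(2), $\operatorname{adj}(U)H$ stays away from zero at these points. Hence $\tilde\Delta(\zeta_n)$ has a singular value at most $e^{o(T)}|\zeta|^T$, which proves (2).

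*Step 3: covering the students.* From here on, replace $R$ in (B.2) by $\sum_{t<M}w^tA^t$. This preserves (B.3). On each compact disc it changes $\det\tilde\Delta$ by an amount exponentially small in $M$. Since $M/T\to\infty$, it also preserves the profiles of $\det\tilde\Delta$.

Let $I_j$ be the set of rows in which column $j$ is learnable. Column $j$ of $X_2$ lies in $X_0\mathbb R^{I_j}$. Let $\mathcal X$ be the set of all triples $x=(X_0,X_1,X_2)$ such that:

- $\|X_0\|,\|X_1\|\le n$, and $X_2$ has orthonormal rows;
- column $j$ of $X_2$ lies in a subspace of dimension $|I_j|$ that depends only on $I_j$.

For fixed $\epsilon>0$ and $\eta=e^{-\epsilon T}$, the set $\mathcal X$ is covered by

$$\exp\big(\epsilon(db+\sigma)T^2+o(T^2)\big) \tag{B.4}$$

cells of diameter $\eta$. Indeed, specifying $X_0$, $X_1$ and the at most $2^d$ subspaces to precision $\eta/n$ takes $e^{O(T)}$ choices. Specifying the columns within those subspaces takes at most $(3n/\eta)^r$ more.

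*Step 4: exposing the randomness.* Order the columns of $K$ as follows: first $E$, then $(A^te_i)_{1\le t<M}$ for $i=1,\dots,d$ in turn, and last $(A^tB)_{t<M}$. Orthonormalize them to obtain blocks $E,Y_1,\dots,Y_{d+1}$, and put $\Xi_i=V_SY_i$.

The expressions (B.2) are functions of $x$ and $\Xi=(\Xi_1,\dots,\Xi_{d+1})$. The leading $i\times i$ minor $f_i$ of $\tilde\Delta$ involves only $\Xi_1,\dots,\Xi_i$. Set $f_0=1$. When the blocks involved have norm at most $1$, the functions $f_i$ and $\Psi$ are tame uniformly in $x$, and so are their Lipschitz constants in $x$.

Give $\Xi$ the Gaussian law in (B.1), and fix $x$. Then $X_2\Xi_i$ has independent entries. By (F2), the diagonal blocks of the triangular factor of $K$ have singular values at least $e^{-o(T)}$.

Consequently, given $\Xi_1,\dots,\Xi_{i-1}$, the entries of column $i$ of $\tilde\Delta$ are independent. In each entry, the coefficients of $w^2,\dots,w^M$ are Gaussian with covariance at least $e^{-o(T)}I$. Given $\Xi_1,\dots,\Xi_d$, the same covariance bound holds jointly for all coefficients of $\tilde N$.

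*Step 5: a union bound.* Fix $j\le d$, test measures $\mu_1,\dots,\mu_j$, and rational numbers $\lambda_0=0,\lambda_1,\dots,\lambda_{j-1}$, $\epsilon>3\epsilon'>0$ and $\frac12\le\rho_0<\rho_1<1$. Assume that

$$(\epsilon-3\epsilon')\Big(db+\sum_{i=1}^j(\|\mu_i\|-\lambda_{i-1})\Big)>\epsilon(db+\sigma), \tag{B.5}$$

and that $|w|^T$ and every $|Q_{\mu_i}(w)|$ are at least $e^{-\epsilon'T}$ for $\rho_0\le|w|\le1$. Say that $x$ *passes test $i$* if:

- $\|\Xi_i\|\le1$ and $\|\Lambda_{\mu_i}f_i\|\le e^{-\epsilon T}$;
- when $i<j$, there is $\rho\in[\rho_0,\rho_1]$ such that $f_i$ has at most $\lambda_iT$ zeros in $\mathbb D_\rho$ and $|f_i|\ge e^{-\epsilon'T}$ on its boundary.

Fix a cell and condition on $\Xi_1,\dots,\Xi_{i-1}$. Suppose the cell contains a point $x$ that passes the first $i-1$ tests, and fix that point. If any point of the cell passes test $i$, then $\|\Lambda_{\mu_i}f_i\|\le e^{-\epsilon T+o(T)}$ at $x$.

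Now $f_i$ is $f_{i-1}\tilde\Delta_{ii}$ plus terms that do not involve $\tilde\Delta_{ii}$. Lemma A.2 with $f=f_{i-1}$ bounds the conditional probability of this event by

$$\exp\big(-(\epsilon-3\epsilon')(\|\mu_i\|-\lambda_{i-1})T^2+o(T^2)\big).$$

Finally, condition on $\Xi_1,\dots,\Xi_d$. If $\|\Xi\|\le1$ and a point of the cell satisfies (B.3), then $\|\Lambda_{\delta_0}(w^2\Psi)\|\le e^{-\epsilon T+o(T)}$ entrywise at any fixed point of the cell.

Split $\tilde N$ into two independent Gaussian parts, one of which has independent coefficients of variance $e^{-o(T)}$, and condition on the other. Apply Lemma A.2 to each of the $db$ entries, with $f=\det U$. This function has $O(1)$ zeros inside a suitable fixed circle and is bounded below on it. The conditional probability is at most $\exp(-(\epsilon-3\epsilon')dbT^2+o(T^2))$.

Multiply these bounds and use (B.4), (B.5) and (B.1). Under the Haar law, the probability that some $x\in\mathcal X$ passes all $j$ tests and satisfies (B.3) is exponentially small in $T^2$. This is summable in $n$. So almost surely, for each of the countably many parameter choices, no such $x$ exists for large $n$.

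*Step 6: proof of (1).* Pass to a subsequence on which $f_1,\dots,f_d$ all have profiles. Suppose that some profile has mass greater than $\sigma$, and let $j$ be the first such index.

Lemma A.1(1) gives $\mu_j$ with $\|\mu_j\|>\sigma$. For $i<j$ the mass is finite. Choose $\lambda_i$ slightly above it. Use Lemma A.1(1) to choose $\mu_i$ with $\|\mu_i\|$ at most slightly below it, taking $\mu_i=0$ if the mass is zero. The sum in (B.5) then exceeds $\sigma$.

Take a common $\epsilon$ from Lemma A.1(1), then $\epsilon'$ small enough for (B.5), then $\rho_0$, and then $\rho_1$ from Lemma A.1(2). The matching students pass all the tests for large $n$, contradicting Step 5. ∎

**Proof of Theorem 3.3.** Suppose stable matching students exist along a subsequence, and let $s=G\nu$ be the profile in Proposition B.2. There are no zeros in $\mathbb D_g$, so $\nu$ is carried by $\{|a|\ge g\}$ and $s(0)\le\sigma\log(1/g)$. Convergence to $s$ is locally uniform in $\mathbb D_g$, so $s(\zeta)\ge\log(1/|\zeta|)$ on $\mathcal Z$.

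The balayage $\nu'$ of $s$ onto $\{|a|=g\}$ is therefore admissible in Definition 2.2 and has mass at most $\sigma$. Hence $\kappa\le\sigma$.

If no diagonal entry is learnable, then $(\det\Delta)'(0)=-\operatorname{tr}(\Theta E)=0$, so $\nabla s(0)=0$. The linear term of $G\nu'$ at the origin is $(g^{-2}-1)\operatorname{Re}\big(w\int\bar a\,d\nu'\big)$. Thus $\int a\,d\nu'=0$ and $\kappa^\circ\le\sigma$. ∎

**Proof of Theorem 3.2.** With $\sigma=0$, the profile in Proposition B.2 is zero. If a disc around $\zeta\in\mathcal Z$ were free of zeros of $\det\Delta$ along a subsequence, locally uniform convergence would give $s(\zeta)\ge\log(1/|\zeta|)>0$.

So for large $n$, every matching student has an eigenvalue near each of the points $g/\zeta$. These points are distinct and lie outside the unit circle. The last assertion is Lemma A.4. ∎

### B.3 Learning $d$ rows: sufficient conditions

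We first construct a dense row and then replace it by a row supported on the allocation. For a row $\theta$, write $\Delta_i(\theta)=e_i^\top-w\theta RE$ and $N_i(\theta)=\theta RB$.

**Lemma B.3.** *Let $S,S'$ be disjoint sets of $O(T)$ indices greater than $k$, and let $T\le M'=O(T)$. Let $\Delta^\star,N^\star$ be row-valued series with $\Delta^\star(0)=e_i^\top$, whose coefficients of order below $M'$ have norm at most $\tau$. Let at most $|S|$ real linear functionals of $\theta$ be given. These data may depend on $V_{S'}$. Almost surely, for large $n$ there are rows $\theta^\star,\theta$ of norm at most $e^{o(T)}\tau$ such that:*

1. *$\Delta_i(\theta^\star)\equiv\Delta^\star$ and $N_i(\theta^\star)\equiv N^\star\pmod{w^{M'}}$.*
2. *$\theta+(\Delta^{\star})'(0)E^\top$ lies in the row space of $V_S$.*
3. *The functionals agree on $\theta$ and $\theta^\star$.*

**Proof.** Condition (1) prescribes inner products with columns of $K$, including $\theta^\star E=-(\Delta^\star)'(0)$. By (F2) it has a solution of the required norm. The row space of $V_{S'}$ eventually makes an angle of at least $\pi/3$ with the span of $K$. At the cost of a factor $2$, we may therefore take $\theta^\star$ orthogonal to it.

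Let $\mathcal H$ be the orthogonal complement of $E$ and $V_{S'}$. Given $V_{S'}$, the row space of $V_S$ is distributed as that of a standard Gaussian matrix $\Phi$ with $|S|$ rows in $\mathcal H$. Let $Y$ have $|S|$ orthonormal columns in $\mathcal H$ whose span contains the functionals restricted to $\mathcal H$.

Then $\Phi Y$ is a square standard Gaussian matrix. Except with probability $O(n^{-2})$, we have $\|(\Phi Y)^{-1}\|\le n^4$ and $\|\Phi\|\le n$. Obtain $\theta$ by replacing the $\mathcal H$-component $\xi$ of $\theta^\star$ with $\xi Y(\Phi Y)^{-1}\Phi$. ∎

**Corollary B.4.** *In this setting, let $\Delta^\star=e_i^\top+O(w^2)$ be tame and $\delta>0$. If $|S|\ge\delta T$, there is a tame $\theta$ in the row space of $V_S$ with $\Delta_i(\theta)-\Delta^\star\to0$ locally uniformly in $\mathbb D$. If $|S|\ge(b+\delta)T$ and $F$ is a formal series such that $\Delta^\star F$ is tame, we can also require $N_i(\theta)\equiv\Delta_i(\theta)F\pmod{w^T}$.*

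**Proof.** Take $M'=T$ and assume $\delta\le1$. Use as functionals the first $\lfloor\delta T/k\rfloor$ coefficients of $\theta RE$. Then $\Delta_i(\theta)-\Delta^\star$ is tame and vanishes at $0$ to an order proportional to $T$, so (A.1) applies. For the second claim, take $N^\star=\Delta^\star F$ and add the first $T$ coefficients of $\theta R(B+wEF)$, which are $Tb$ functionals. ∎

**Proof of Theorem 3.4.** Freeze surplus weights so that $k=d$ and $r=O(T)$. Assume $\kappa<\sigma$ if $W_{11}$ is learnable, and $\kappa^\circ<\sigma$ otherwise.

*Step 1: rows $2,\dots,d$.* Put

$$P=\exp\big(-wU(0)^{-1}U'(0)\big)\,U(0)^{-1},\qquad\text{so that}\quad PU=I+O(w^2). \tag{B.6}$$

Apply Corollary B.4 with $F=U^{-1}H$ and targets $(e_i^\top+\lambda_iw^2e_1^\top)PU$, for real constants $\lambda_i$ to be chosen. These rows then satisfy (3.1). Let $c$ be their cofactor column, so that $\det\Delta=\Delta_1c$. It converges to some $c_\infty=e_1+O(w^2)$. For $d=1$, simply $c=1$.

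The limit of $PU$ is singular at countably many nonzero points $\zeta$. At each of them its left kernel is spanned by one row $z$. We have $c_\infty(\zeta)=0$ only if $z_1=\zeta^2\sum_{i\ge2}\lambda_iz_i$. So for almost every choice of $(\lambda_i)$, the column $c_\infty$ has no zeros.

Choose $y$ with $yc_\infty=1$, and put $u=e_1^\top+(1-c_{\infty,1})y$. Then $u=e_1^\top+O(w^2)$ and $uc\to1$ locally uniformly.

*Step 2: a target for row 1.* Take an admissible $\nu$ with $\|\nu\|<\sigma$ and symmetrize it under conjugation. Increase its mass slightly and dilate it to a circle of radius $g_1$ slightly above $g$. We retain $\|\nu\|<\sigma$ and, when required, $\int a\,d\nu=0$. Now $G\nu(\zeta)>\log(1/|\zeta|)$ on $\mathcal Z$.

Let $Q$ be a real Blaschke product with zeros on this circle and $\frac1T\sum_{Q(a)=0}\delta_a\to\nu$. On small fixed circles around the points of $\mathcal Z$, we have $|Q(w)|\le|w|^T$ for large $n$.

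Put $\gamma=(\sigma-\|\nu\|)/2$ and $J=\lceil\gamma T\rceil$. Choose $\rho$ with $\max(g,g^\gamma)<\rho<1$ such that $\det U_\infty$ has no zero on $|w|=\rho$. Define

$$h=Q\,\Pi\,e^{\beta w},\qquad \Pi=\prod_{\det U(\zeta)=0,\ g<|\zeta|<\rho}(1-w/\zeta).$$

The polynomial $\Pi$ converges to one with no zeros in $\overline{\mathbb D}_g$.

If $W_{11}$ is learnable, take $\beta=0$. Otherwise choose $\beta$ so that $h'(0)=0$. In that case

$$Q'(0)/Q(0)=(1-g_1^{-2})\sum_{Q(a)=0}\bar a=o(T),$$

so $\beta=o(T)$. In both cases $h$ is tame and $|h|\ge e^{-o(T)}|Q|$ on $\overline{\mathbb D}_g$.

The poles of $huF$ in $\overline{\mathbb D}_\rho$ lie inside the small circles, because $\Pi$ cancels the others. Compute its $t$-th Taylor coefficient, $t<T$, by integrating over $|w|=\rho$ and over the small circles. The first integral is at most $e^{o(T)}\rho^{-T}$. The others are at most $e^{o(T)}$, since $|Q|\le|w|^T$ there.

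*Step 3: realizing the target.* Let $S$ be the non-plastic columns of row $1$, and $S'$ those of the other rows. Apply Lemma B.3 with $\Delta^\star=hu/h(0)$, and with $N^\star$ the part of $\Delta^\star F$ of degree below $T$. Take $M'=\lceil C_1T\rceil$ for a large constant $C_1$. By Step 2 we may take $\tau=e^{o(T)}\rho^{-T}/|h(0)|$.

Use the $Tb$ functionals in (3.1), together with the $\deg Q+J$ real functionals that express divisibility of $w\theta REc$ by $Qw^J$. For large $n$ there are at most $|S|$ in total. The resulting $\theta$ is supported on the allocation and satisfies (3.1), so the student matches.

It remains to check stability. Write

$$h(0)\det\Delta=h\,uc+\big(h(0)\Delta_1(\theta^\star)-hu\big)c+h(0)\big(\Delta_1(\theta)-\Delta_1(\theta^\star)\big)c .$$

The last two terms become tame when multiplied by $\rho^T$. They are divisible by $w^{M'}$ and $Qw^J$ respectively. By (A.1), their sum on $\overline{\mathbb D}_g$ has modulus at most

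$$e^{o(T)}\rho^{-T}\big(g^{M'}+g^J|Q|\big).$$

On this disc $|Q|\ge e^{-O(T)}$, and $g^\gamma<\rho$. For large $C_1$ the bound is therefore exponentially smaller than $|Q|$. The first term has modulus at least $e^{-o(T)}|Q|$. Hence $\det\Delta$ has no zero in $\overline{\mathbb D}_g$. ∎

**Proof of Corollary 3.5.** Theorem 3.3 gives the upper bounds. For the lower bounds, apply Theorem 3.4 with $\sigma'<\sigma$ and $\delta=(\sigma-\sigma')/d$, and let $\sigma'\uparrow\sigma$. The bounds agree unless $\sigma$ is an atom of $\kappa$ or $\kappa^\circ$.

Let $z$ be the least modulus of a zero of $\det\Gamma$. If $z<g$, then

$$\frac{\log(1/z)}{\log\frac{1-gz}{g-z}}\le\kappa\le\kappa^\circ\le\frac{\log(1/z)}{\log(1/g)}. \tag{B.7}$$

The lower bound maximizes the Green kernel over $|a|=g$. The upper bound uses the uniform measure on that circle. By Rouché's theorem, $z$ is arbitrarily small with positive probability, so $\kappa$ is unbounded.

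For $d=1$ and $|w|\le\frac12$, we have $|\Gamma(w)-\Gamma_0-\Gamma_1w|\le|w|^2Y$. Here $Y=\sum_{t\ge2}2^{2-t}|\Gamma_t|$ is integrable and independent of $\Gamma_0,\Gamma_1$. Rouché's theorem gives

$$\Pr[z<x]=\Pr\big[|\Gamma_0|<x|\Gamma_1|\big]+O(x^2)=\tfrac2\pi x+O(x^2).$$

Together with (B.7), this proves the tail estimate. ∎

### B.4 Learning $d+1$ rows

**Proof of Theorem 3.6.** Freeze surplus weights so that $k=d+1$. Keep $\lceil\delta T/2\rceil$ non-plastic columns $S'$ in the additional row $k$. In each other row keep $\lceil(b+\delta/3)T\rceil$ non-plastic columns outside $S'$.

Define the column $c$ by $\det\binom{U_\infty}{v}=vc$ for all rows $v$. By Lemma A.3, it has no zeros and $c_k(0)\ne0$. Choose $y$ with $yc=1$ and set

$$u=e_k^\top+\big(c_k(0)e^{\beta w}-c_k\big)y,\qquad\beta=c_k'(0)/c_k(0).$$

Then $u=e_k^\top+O(w^2)$, and $uc=c_k(0)e^{\beta w}$ has no zeros. By Corollary B.4, choose row $k$ of $\Theta$ to be tame with $\Delta_k\to u$. Put

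$$\bar U=\binom U{\Delta_k},\qquad\bar H=\binom H{N_k},\qquad F=\bar U^{-1}\bar H .$$

The limit of $\bar U$ is invertible throughout $\mathbb D$. Define $P$ by (B.6) with $\bar U$ in place of $U$. Since $\Delta_k=e_k^\top+O(w^2)$, the last row of $P$ is $e_k^\top$. So the last row of $P\bar U$ is $\Delta_k$.

Apply Corollary B.4 to each row $i\le d$ with target $e_i^\top P\bar U$. This is allowed because $P\bar UF=P\bar H$ is tame. Together with $N_k=\Delta_kF$, it gives $N\equiv\Delta F\pmod{w^T}$. Hence $U\Delta^{-1}N\equiv UF=H$, and the student matches.

Moreover $\Delta-P\bar U\to0$, so $\Delta$ converges to a function invertible on all of $\mathbb D$. For every $\rho<1$, the spectral radius of $W$ is therefore eventually less than $g/\rho$.

Finally, $U\Delta^{-1}N-H$ is tame. Its coefficient of $w^{t-1}$ is $g^{-t}(DW^tB-D^*W^{*t}B^*)$, which vanishes for $t\le T$. Cauchy's estimate bounds the sum in the theorem by $e^{o(T)}\sum_{t>T}(g/\rho)^t$. Take $\rho>g/g'$. ∎

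### B.5 Example: a single zero

Suppose $\mathcal Z=\{\zeta\}$. By conjugation symmetry $\zeta$ is real, and we may assume $\zeta>0$. On $|a|=g$ the Green kernel equals

$$\frac12\log\Big(1+\frac{(1-g^2)(1-\zeta^2)}{g^2+\zeta^2-2\zeta\operatorname{Re}a}\Big),$$

which is increasing and convex in $\operatorname{Re}a$. The best measure is therefore an atom at $g$. Under the constraint $\int a\,d\nu=0$, it is a pair of equal atoms at $\pm g$. Thus

$$\kappa=\frac{\log(1/\zeta)}{\log\frac{1-g\zeta}{g-\zeta}},\qquad\kappa^\circ=\frac{2\log(1/\zeta)}{\log\frac{1-g^2\zeta^2}{g^2-\zeta^2}}.$$

For $g=\frac12$ and $\zeta=\frac14$, these are $\log4/\log3.5\approx1.11$ and $\log16/\log5.25\approx1.67$.
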